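\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\AV}{AV@R_\alpha}
\DeclareMathOperator{\diag}{diag}

\title{The size of polyhedral set-valued risk measures\\ and lower bounds for Benson type algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The values of the set-valued average value at risk and of the relaxed worst case risk measure are polyhedra, and an exact Benson type algorithm has to find all their vertices and facets. The number of these is studied for one-period markets with a fixed number $d$ of assets, fixed positive proportional transaction costs and $N$ scenarios of arbitrary probabilities. For the average value at risk with levels in $(0,1)$, the worst case is shown to be of order $N^{2d-1}$ as soon as three assets are eligible. With two eligible assets it lies between the orders $N^{2d-2}$ and $N^{2d-1}$, and it is of order $N^2$ if $d=2$. For the relaxed worst case risk measure the order is $N^{\lfloor d/2\rfloor}$ whenever at least two assets are eligible.
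\end{abstract}

\section{Introduction}

Hamel, L\"ohne and Rudloff \cite{HLR} gave primal and dual variants of Benson's algorithm \cite{Benson} that need one linear program per iteration. They applied them to two set-valued risk measures for markets with transaction costs: the average value at risk of \cite{HRY} and their own relaxed worst case risk measure. Both reappear in the multi-period computations of \cite{FR}. For a fixed number $d$ of assets and $N$ scenarios, the resulting linear vector optimization problems have size $O(N)$. The number of objectives is only the number $m$ of eligible assets, and this is the reason for working in the outcome space. Later algorithms and running time estimates \cite{BM,Csirmaz,NRTW,RUV} measure the effort by the number of vertices, facets or bases to be visited. How far the exact computation of these risk measures can be improved therefore depends on how large their values can be.

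In this article, we study this question for the one-period bid-ask markets of \cite[Section 6]{HLR}. We fix $d$, any positive transaction cost rates and any significance levels in $(0,1)$. Prices, probabilities and the position are allowed to vary. The largest possible number of vertices, and likewise of facets, has the following order.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $m=d=2$ & $m=2$, $d\ge3$ & $3\le m\le d$\\
\hline
average value at risk & $N^2$ & between $N^{2d-2}$ and $N^{2d-1}$ & $N^{2d-1}$\\
\hline
relaxed worst case risk measure & $N$ & $N^{\lfloor d/2\rfloor}$ & $N^{\lfloor d/2\rfloor}$\\
\hline
\end{tabular}
\end{center}
The lower bounds are attained in arbitrage-free markets. Thus the exponent is governed by the number of traded assets, and a small outcome space does not reduce it by more than one. For the average value at risk with $m\ge 3$, it follows that the number of iterations in the second phase of the exact algorithms of \cite{HLR} (with `break') has the best worst-case order possible for a method that finds one point per iteration.

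We know of no earlier results on the worst-case size of these risk measures. For unstructured parametric linear programs, exponentially many breakpoints are possible \cite{Murty}. The closest results in fixed dimension are two constructions from polytope theory. Amenta and Ziegler \cite{AZ} found $d$-polytopes with $N$ facets whose planar projections have $\Omega(N^{\lfloor d/2\rfloor})$ vertices. Our result on the relaxed worst case risk measure is derived from theirs. R\"orig, Witte and Ziegler \cite{RWZ} found $(d+1)$-dimensional zonotopes with $N$ zones whose planar sections have $\Omega(N^d)$ vertices. This phenomenon accounts for a factor $N^d$ in the average value at risk. The remaining factor arises because the scalarization is a saddle point problem in which the weights have breakpoints of their own. To exploit both kinds of breakpoints, we alternate convex conjugation with composition by a zigzag function. The latter device is familiar from counting linear regions of neural networks \cite{MPCB}. The main step is to realize the resulting saddle function by a market.

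Section 2 collects notation and known facts. Section 3 describes the risk measures and proves the upper bounds for the average value at risk. The lower bound is the subject of Section 4. Section 5 treats the relaxed worst case risk measure, and Section 6 draws the consequences for algorithms.

\section{Preliminaries}

We write $e^i$ for the unit vectors, $\one=(1,\dots,1)^T$, and $t^+=\max\{t,0\}$ for $t\in\R$. Inequalities between vectors, and the minimum $\wedge$ and maximum $\vee$ of vectors, are understood component-wise. The dual of a convex cone $K$ is $K^+=\{w\mid w^Ty\ge0 \text{ for all } y\in K\}$. Faces of polyhedra are assumed to be non-empty.

A family of $N$ affine functions on $\R^d$ takes $O(N^d)$ different sign vectors in $\{-,0,+\}^N$. If the functions are linear, it takes $O(N^{d-1})$, see \cite{Edelsbrunner}. The set of points with a given sign vector is called a \emph{cell}. An intersection of $N$ half spaces in $\R^d$ has $O(N^{\lfloor d/2\rfloor})$ faces \cite{McMullen}. Every face of a sum of two polyhedra is a sum of faces. Every face of the intersection of a polyhedron $A$ with a subspace $M$ is of the form $F\cap M$ for a face $F$ of $A$.

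Lower bounds will be obtained as follows.

\begin{remark}\label{rem_count}
Let $A\subseteq\R^m$ be a polyhedron with non-empty interior, and suppose that the linear functions bounded below on $A$ form a set with non-empty interior. Then $A$ contains no line, so each such function is minimized at a vertex. If among $p$ such functions no two have a common minimizer, then $A$ has at least $p$ vertices. It then has at least $p$ facets if $m=2$, and at least $p/2$ facets if $m=3$, by Euler's formula. Finally, $A$ has at least as many facets as any of its sections with a subspace.
\end{remark}

A continuous function on a product of compact intervals which is concave in one group of variables and convex in the others has a saddle point \cite[Corollary 37.6.2]{Rockafellar}. Its saddle value can be computed by maximizing and minimizing the variables one at a time in any order, since every such value lies between the max-min and the min-max. Under uniform convergence of such functions the saddle values converge, and limits of saddle points are saddle points.

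\section{Set-valued risk measures and upper bounds}

In this section we recall the setting of \cite[Section 5]{HLR} and express the scalarizations of the average value at risk by a saddle function. The upper bounds follow from the cell structure of this function.

\subsection{Problem setting}

Let $\Omega$ be a set of $N$ scenarios with probabilities $p_\omega>0$. A \emph{market} consists of finitely generated convex cones $K_0$ and $K_\omega$, $\omega\in\Omega$, each containing $\R^d_+$ and different from $\R^d$. A \emph{position} $X$ assigns a vector $X_\omega\in\R^d$ to each scenario. A set $I\subseteq\{1,\dots,d\}$ of $m\ge2$ assets is eligible, and $M=\{y\in\R^d\mid y_i=0\text{ for }i\notin I\}$.

\begin{definition}
Fix rates $\lambda\in(0,1)^d$. A vector $S$ of positive prices has bid prices $b_i=(1-\lambda_i)S_i$, ask prices $a_i=(1+\lambda_i)S_i$ and the solvency cone
\[
K(S)=\Bigl\{y\in\R^d \Bigm| \sum_{i=1}^d\min\{b_iy_i,a_iy_i\}\ge0\Bigr\}.
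\]
A \emph{bid-ask market} is a market with $K_0=K(S_0)$ and $K_\omega=K(S_\omega)$. We call it \emph{arbitrage-free} if $S_0$ is a linear combination of the $S_\omega$ in which all coefficients are positive.
\end{definition}

These are the cones of \cite[Example 6.3]{HLR}. They have at most $d^2$ generators, and
\begin{equation}\label{eq_dualcone}
K(S)^+=\{\xi\mid tb\le\xi\le ta\text{ for some }t\ge0\}.
\end{equation}
For each asset, any one of the numbers $b_i$, $S_i$, $a_i$ can be prescribed. The last condition of the definition excludes arbitrage even without transaction costs.

\begin{remark}\label{rem_na}
A bid-ask market is arbitrage-free if it contains $d$ scenarios with prices $S_0+S_{0,i}e^i$, $i=1,\dots,d$. Indeed, $S_0$ is an interior point of the cone generated by these vectors. It stays in the interior when a small positive multiple of the sum of all other price vectors is subtracted.
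\end{remark}

For $\alpha\in(0,1]^d$, the average value at risk of \cite{HRY} and \cite[Example 5.3]{HLR} can be written as
\begin{equation}\label{eq_avar}
\AV(X)=(\RR+K_0)\cap M,
\end{equation}
where
\[
\RR=\bigl\{\diag(\alpha)^{-1}\E[Z]-z \bigm| z\in\R^d,\ Z_\omega\ge0,\ X_\omega+Z_\omega-z\in K_\omega\text{ for all }\omega\bigr\}.
\]
Here the initial trade in the original definition has been absorbed into $z$.

\subsection{Scalarization}

For $v\in\R^d_+$ and $z\in\R^d$ we define
\begin{equation}\label{eq_psi}
\begin{split}
\psi_\omega(v,z)&=\min\{v^TZ\mid Z\ge0,\ X_\omega+Z-z\in K_\omega\}\\
&=\max\{\xi^T(z-X_\omega)\mid \xi\in K_\omega^+,\ \xi\le v\}.
\end{split}
\end{equation}
The two linear programs are feasible and dual to each other. The function
\[
\varphi(v,z)=\sum_{\omega\in\Omega}p_\omega\psi_\omega(v,z)-z^T\diag(\alpha)v
\]
is concave in $v$ and convex in $z$. We set
\[
h_\RR(v)=\inf_{y\in\RR}v^T\diag(\alpha)y,\qquad h(v)=\inf_{y\in\AV(X)}v^T\diag(\alpha)y .
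\]
Then $h_\RR(v)=\inf_z\varphi(v,z)$ for $v\ge0$, and $h_\RR(v)=-\infty$ otherwise. The value $h(v)$ depends only on the components $v_i$, $i\in I$.

\begin{proposition}\label{prop_saddle}
Let $\bar v$ have positive components and satisfy $\diag(\alpha)\bar v\in K_0^+$. Let $(\bar v,\bar z)$ be a local saddle point of $\varphi$, where the $v_i$ with $i\notin I$ are maximized, $z$ is minimized, and the $v_i$ with $i\in I$ are fixed. Then $h(\bar v)=\varphi(\bar v,\bar z)$.
\end{proposition}

\begin{proof}
By concavity and convexity the saddle point is global. Hence $h_\RR(\bar v)=\varphi(\bar v,\bar z)\ge h_\RR(v)$ for all $v$ that agree with $\bar v$ on $I$. So $\bar v$ solves the Lagrangian dual of the problem to minimize $\bar v^T\diag(\alpha)y$ over the polyhedron $\RR$ subject to $y_i=0$, $i\notin I$. By linear programming duality, the minimum over $\RR\cap M$ equals $h_\RR(\bar v)$. Since $\diag(\alpha)\bar v\in K_0^+$, so does the minimum over $\RR+K_0$. The set $\AV(X)$ lies between these two sets.
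\end{proof}

\subsection{Upper bounds}

The first bound rests on the decomposition of a parametric linear program by its bases, compare \cite{WW}.

\begin{theorem}\label{th_upper}
If every cone of the market has at most $g$ generators, then $\AV(X)$ has $O(N^{2d-1})$ faces. The constant depends only on $d$ and $g$.
\end{theorem}

\begin{proof}
By \eqref{eq_avar} and Section 2 it suffices to count the faces of $\RR$. Let the columns of $Y_\omega$ generate $K_\omega$. The first program in \eqref{eq_psi} reads
\begin{equation}\label{eq_small}
\min v^TZ\quad\text{subject to}\quad Z-Y_\omega\mu=z-X_\omega,\quad Z\ge0,\ \mu\ge0 .
\end{equation}
It has $O(1)$ bases. The components of the basic solutions are affine functions of $z$, and the reduced costs are linear functions of $v$.

The signs of these functions determine the union $U_\omega(v,z)$ of the supports of all optimal solutions. Indeed, they determine a primal and dual feasible basis, and thus the set $J$ of columns with reduced cost zero. The optimal solutions are the feasible points supported in $J$. So $U_\omega(v,z)$ is the union of the supports of those basic feasible solutions and extreme directions that are supported in $J$. The former are determined by the signs, and the latter do not depend on $(v,z)$. Over all scenarios we have $O(N)$ affine functions of $z$ and $O(N)$ linear functions of $v$. Hence the family $(U_\omega(v,z))_\omega$ takes $O(N^d)\cdot O(N^{d-1})$ values.

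The set $\RR$ is a linear image of the polyhedron of all $(z,(Z_\omega,\mu_\omega)_\omega)$ that satisfy the constraints in \eqref{eq_small} for every $\omega$. A face of $\RR$ is the set of minimizers of $v^T\diag(\alpha)y$ for some $v\ge0$. Its preimage is a face, and this face is determined by the supports of the blocks $(Z_\omega,\mu_\omega)$ at a relative interior point $(z,(Z_\omega,\mu_\omega)_\omega)$. Each block solves \eqref{eq_small}, and replacing it by any other solution gives a point of the same face. So its support is $U_\omega(v,z)$, and the bound follows.
\end{proof}

For two assets, one factor $N$ can be saved by a lattice argument of the kind introduced in \cite{Topkis}.

\begin{theorem}\label{th_two}
If $d=2$, then $\AV(X)$ has $O(N^2)$ faces.
\end{theorem}

\begin{proof}
Fix $z$. We first show that the set of all $\tau>0$ for which $z$ minimizes $\varphi((1,\tau),\cdot)$ is an interval.

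Call $\xi=(\xi_\omega)_\omega$ a \emph{selection for $v$} if each $\xi_\omega$ is a maximizer in \eqref{eq_psi}. These maximizers form the subdifferential of $\psi_\omega(v,\cdot)$ at $z$. So $z$ minimizes $\varphi(v,\cdot)$ if and only if $\E[\xi]=\diag(\alpha)v$ for some selection. Each $K_\omega^+$ is a convex cone in $\R^2_+$ and is therefore closed under $\wedge$ and $\vee$. Let $v\le\tilde v$ have selections $\xi$ and $\tilde\xi$. Then $\xi\wedge\tilde\xi$ is feasible for $v$, $\xi\vee\tilde\xi$ is feasible for $\tilde v$, and their sum is $\xi+\tilde\xi$. Hence they are selections for $v$ and $\tilde v$, respectively.

Let $\tau'<\tau<\tau''$, and let $\xi'$, $\xi''$ be selections which certify that $z$ is optimal for $(1,\tau')$ and $(1,\tau'')$. Put $v=(1,\tau)$, $\chi'=(\tau/\tau')\xi'$ and $\chi''=(\tau/\tau'')\xi''$. Then $\xi'$ and $\chi''$ are selections for vectors below $v$, while $\chi'$ and $\xi''$ are selections for vectors above $v$. Moreover,
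\[
\xi'\le\chi',\qquad \chi''\le\xi'',\qquad \E[\xi_1']=\E[\xi_1'']=\alpha_1,\qquad \E[\chi_2']=\E[\chi_2'']=\alpha_2\tau .
\]
For any selection $\xi$ for $v$, the four families
\[
\xi\vee\xi'\vee\chi'',\qquad \xi\wedge\xi''\wedge\chi',\qquad (\xi\vee\xi')\wedge\chi',\qquad (\xi\vee\chi'')\wedge\xi''
\]
are selections for $v$. Their expectations minus $\diag(\alpha)v$ lie in the closed quadrants $(+,+)$, $(-,-)$, $(+,-)$ and $(-,+)$, respectively. So some convex combination has expectation $\diag(\alpha)v$, which proves the claim.

Now use the cells from the previous proof, adding the functions $z_1$ and $z_2$ so that no $z$-cell contains a line. The function $\varphi(v,\cdot)$ is affine on each $z$-cell. If it is bounded below, it therefore attains its minimum at one of the $O(N^2)$ zero-dimensional cells. The end points of the corresponding intervals, together with the $O(N)$ boundaries of the $v$-cells, divide the domain of $\tau\mapsto h_\RR(1,\tau)$ into $O(N^2)$ intervals on which this function is affine. Thus $\RR$ has $O(N^2)$ faces, and so has $\AV(X)$.
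\end{proof}

\section{A lower bound for the average value at risk}

The construction has two parts. We first define a saddle function $\Phi$ with $O(n)$ terms whose value has $n^{2d-1}$ linear pieces. Then we build a market, with one scenario per term, whose function $\varphi$ is close to a multiple of $\Phi$ on a small box. Throughout, $n\ge3$ is odd and $\delta=1/(4n^2)$. Until the proof of Theorem \ref{th_lower} we assume $d\ge3$.

\subsection{A saddle function with many pieces}

Let $\tau_k=-1+2k/n$ for $k=0,\dots,n$. We call $[\tau_{k-1},\tau_k]$ the $k$-th \emph{branch} and set
\[
Q(u)=\sum_{k=0}^n|u-\tau_k|,\qquad L_k(u)=(-1)^k(nu+n+1-2k)\quad(k=1,\dots,n).
\]
The slope of $Q$ is $2k-n-1$ on the $k$-th branch and $\pm(n+1)$ outside $[-1,1]$. Let $T$ be the continuous function which equals $L_k$ on the $k$-th branch and is constant on both sides of $[-1,1]$. It maps each branch onto $[-1,1]$. Since $T(-1)=-T(1)$, we have
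\begin{equation}\label{eq_T}
T(u)=\sum_{k=0}^nt_k|u-\tau_k|\qquad\text{with}\quad 0<|t_k|\le n .
\end{equation}

For $u\in[-1,1]$, the number $T(u)$ is the median of $L_1(u),\dots,L_n(u)$. Indeed, on the $k$-th branch we have $|L_j|\ge1$ for $j\ne k$, with sign $(-1)^j$ for $j<k$ and $-(-1)^j$ for $j>k$. As $n$ is odd, $\sum_{j<k}(-1)^j=\sum_{j>k}(-1)^j$, so both signs occur equally often.

A convex piecewise affine function $f$ on $[-2,2]$ is called \emph{admissible} if $f-Q$ has Lipschitz constant at most $1/2$. We denote by $\nu(f)$ the number of its slopes on $[-1,1]$. These slopes lie in $(-n,n)$, and slopes on different branches are different. Define
\begin{align*}
(\FF f)(u)&=Q(u)+\delta\min_{|s|\le2}\Bigl(\sum_{k=1}^n|s-L_k(u)|+\delta f(s)\Bigr),\\
(\GG f)(u)&=Q(u)+\delta\max_{|s|\le2}\bigl(nT(u)s-f(s)\bigr).
\end{align*}

\begin{proposition}\label{prop_fold}
If $f$ is admissible, then so are $\FF f$ and $\GG f$, and both have at least $n\,\nu(f)$ slopes on $[-1,1]$.
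\end{proposition}

\begin{proof}
Both functions are piecewise affine and differ from $Q$ by a function with Lipschitz constant at most $2\delta n^2=1/2$. The function $\FF f$ is a partial minimum of a convex function. The function $\GG f$ is a maximum of convex functions, because $Q+\delta nsT$ is convex for $|s|\le2$ by \eqref{eq_T}. So both are admissible, and it remains to find $\nu(f)$ slopes on each branch.

The Lipschitz constant of $\delta f$ is less than one. For $u\in[-1,1]$, the minimum in $\FF f$ is therefore attained at the median $s=T(u)$. On a branch, $\FF f$ is thus the sum of an affine function and $\delta^2f\circ T$.

The conjugate $f^*(y)=\max_{|s|\le2}(ys-f(s))$ has a breakpoint at every slope of $f$, hence at least $\nu(f)$ breakpoints in $(-n,n)$. On a branch, $\GG f$ is the sum of an affine function and $\delta f^*\circ(nT)$.
\end{proof}

We now write the iteration of these operators as one saddle function. Define $\Psi_l(u_1,\dots,u_l)$ by $\Psi_1=Q(u_1)$ and
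\begin{align*}
\Psi_l&=Q(u_l)+\delta\sum_{k=1}^n|u_{l-1}-L_k(u_l)|+\delta^2\Psi_{l-1} &&(l=2,3),\\
\Psi_l&=Q(u_l)+\delta nT(u_l)u_{l-1}-\delta\Psi_{l-1} &&(l\ge4).
\end{align*}
For variables $x=(x_2,\dots,x_d)$ and $\zeta=(\zeta_1,\dots,\zeta_d)$ with components in $[-2,2]$, we set
\[
(u_1,\dots,u_{2d-2})=(\zeta_1,\zeta_2,\zeta_3,x_2,\zeta_4,x_3,\dots,\zeta_d,x_{d-1}),\qquad \Phi(x,\zeta)=-\Psi_{2d-2}-Q(x_d).
\]
Thus $u_{2i}=x_i$ and $u_{2i-1}=\zeta_{i+1}$ for $2\le i\le d-1$. By \eqref{eq_T}, $\Phi$ is a sum of $(2d-1)(n+1)+2n$ terms of the following types:
\begin{itemize}
\item[(a)] $|c_0+c_1\zeta_1+\dots+c_d\zeta_d|$ with $c_1\ge0$;
\item[(b)] $|\zeta_j-\tau|\,(c_0+c_1x_{j-2})$ with $4\le j\le d$ and $c_0>2|c_1|>0$;
\item[(c)] $-|x_i-\tau|\,(c_0+c_1\zeta_{i+1})$ with $2\le i\le d$ and $c_0>2|c_1|$, where $c_1=0$ if $i=d$.
\end{itemize}
In particular, $\Phi$ is concave in $x$ and convex in $\zeta$. It will be essential that $x_i$ and $\zeta_j$ occur in the same term only if $j>i$.

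The variable $x_i$ will stand for the weight of asset $i$. We number the assets in such a way that
\begin{equation}\label{eq_I}
I=\{1,d-1\}\ \text{ if } m=2,\qquad I=\{1\}\cup\{d-m+2,\dots,d\}\ \text{ if } m\ge3 .
\end{equation}
The $x_i$ with $i\in I\setminus\{1\}$ are \emph{parameters} and range over $[-1,1]$. Let $H$ be the saddle value of $\Phi$ as a function of the parameters, where the other $x_i$ are maximized and the $\zeta_j$ are minimized over $[-2,2]$.

\begin{proposition}\label{prop_model}
{\rm(i)} All components of every saddle point lie in $[-1,1]$.

{\rm(ii)} There is a set of parameter vectors such that $H$ is not affine on the segment between any two of them. Its size is $n^{2d-2}$ if $m=2$, and $n^{2d-1}$ if $m\ge3$.
\end{proposition}

\begin{proof}
(i) At a saddle point, each variable is optimal when the others are fixed. If $l\ge3$ and $u_l$ is not a parameter, then $l<2d-2$ and $u_l$ minimizes $\Psi_l-nT(u_{l+1})u_l$. As a function of $u_l$, this differs from $Q$ by a function with Lipschitz constant at most $n+1/2$. Hence $|u_l|\le1$. Next, for $l=2$ and then $l=1$, the variable $u_l$ minimizes $\sum_k|u_l-L_k(u_{l+1})|+\delta\Psi_l$. So it equals the median $T(u_{l+1})\in[-1,1]$. If $x_d$ is not a parameter, it minimizes $Q$.

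(ii) Let $f_1=Q$, $f_2=\FF f_1$, $f_3=\FF f_2$ and $f_l=\GG f_{l-1}$ for $l\ge4$. By Proposition \ref{prop_fold}, $\nu(f_l)\ge n^l$. Eliminating $u_1,\dots,u_{l-1}$ in this order turns $\Psi_l$ into $f_l(u_l)$. For $m=2$ we get $-H=f_{2d-2}(x_{d-1})+\min Q$, and we take one interior point from each linear piece.

For $m\ge3$, let $k=d-m+2$ and $g_y=Q+\delta nyT$ for $y\in[-1,1]$. The function $g_y$ is admissible with $\nu(g_y)=n$, so $\nu(\GG g_y)\ge n^2$. Eliminating also $u_{2i-1}$ for $k<i<d$, we obtain
\[
-H=\delta^{2(d-1-k)}f_{2k}(x_k)+\sum_{i=k+1}^{d-1}\delta^{2(d-1-i)}(\GG g_{x_{i-1}})(x_i)+Q(x_d).
\]
Every summand is convex in the parameter vector. For the middle ones this holds because they are maxima of functions $Q(x_i)+\delta nsT(x_i)-\delta Q(s)-\delta^2nT(s)x_{i-1}$.

Choose $x_k$ among interior points of $n^{2k}$ different linear pieces of $f_{2k}$. Given $x_{i-1}$, choose $x_i$ among interior points of $n^2$ different pieces of $\GG g_{x_{i-1}}$. Finally choose $x_d$ among the midpoints of the $n$ branches. This gives $n^{2d-1}$ vectors. If two of them first differ in $x_i$, then the summand belonging to $i$ is not affine on the segment between them. As all summands are convex, neither is $H$.
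\end{proof}

\subsection{Four kinds of scenarios}

Consider a scenario of a bid-ask market and put $s=z-X_\omega$. By \eqref{eq_dualcone} and \eqref{eq_psi}, $\psi_\omega(v,z)$ is the maximum of the concave function
\begin{equation}\label{eq_g}
g(t)=\sum_{i:\,s_i>0}s_i\min\{v_i,ta_i\}+t\sum_{i:\,s_i<0}s_ib_i
\qquad\text{over}\quad 0\le t\le \bar t:=\min_i \frac{v_i}{b_i}.
\end{equation}
A matrix $A$ is called \emph{elementary} if there are a set $J$ of assets, an asset $i\in J$ and numbers $\theta_j\in(0,1/2]$ such that $(Av)_j=v_j$ for $j\in J$ and $(Av)_j=\theta_jv_i$ for $j\notin J$.

\begin{proposition}\label{prop_scen}
Let $(v,z,\beta,c)$ range over a sufficiently small neighborhood of $(\one,0,0,1)$, depending only on $d$ and $\lambda$. Each of the following functions of $(v,z)$ equals $\psi_\omega$ for suitable $S_\omega$ and $X_\omega$:
\begin{itemize}
\item[\rm(S1)] $0$, where $S_\omega$ can be chosen freely;
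\item[\rm(S2)] $(z+\one)^TAv$, for an elementary matrix $A$;
\item[\rm(S3)] $\min_i(v_i/\rho_i)\cdot(\rho^Tz-\beta)^+$, for $\rho\in[1/2,4]^d$;
\item[\rm(S4)] $(v_k-cv_l)\,\sigma^++cv_l\,\sigma+\sum_{i\ne k,k'}(z_i+1)v_i$ on the set where $v_k\ge cv_l$, for distinct assets $k,l,k'$ and $\sigma=z_k+\frac12z_{k'}-\beta$.
\end{itemize}
\end{proposition}

\begin{proof}
(S1) Take $X_\omega=\one$. Then $g$ is decreasing.

(S2) Take $X_\omega=-\one$, $b_i=1$, $S_j=1$ for $j\in J\setminus\{i\}$, and $a_j=\theta_j$ for $j\notin J$. Then $g$ is non-decreasing, $\bar t=v_i$, and $g(v_i)$ is the stated expression.

(S3) Take $a_1=\rho_1$ and $b_i=\rho_i$ for $i\ge2$. Let $X_{\omega,i}=1$ for $i\ge2$, and determine $X_{\omega,1}$ by $\rho^TX_\omega=\beta$. Then $s_1>0$ and $s_i<0$ for $i\ge2$. So $g(t)=t(\rho^Tz-\beta)$ for $t\le v_1/\rho_1$, and $g$ decreases beyond this point. Since $b_1<\rho_1$, we have $\min\{\bar t,v_1/\rho_1\}=\min_iv_i/\rho_i$.

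(S4) Take $a_k=1$, $a_l=1/c$, $b_{k'}=1/2$, and $S_i=1$ for the other assets. Let $X_{\omega,k'}=2+2\beta$, and let the other components of $X_\omega$ be $-1$. Then $s_{k'}<0$ and all other $s_i$ are positive. As all rates are positive, the two largest breakpoints of $g$ are $cv_l\le v_k$, and $\bar t>v_k$. The slope of $g$ is at least $s_l/c+\sigma>0$ to the left of $cv_l$. It equals $\sigma$ between the two breakpoints and $s_{k'}/2<0$ to the right of $v_k$. So the maximum is $g(cv_l)+(v_k-cv_l)\sigma^+$.
\end{proof}

The scenarios (S3) and (S4) will produce the breakpoints of $\Phi$, together with unwanted bilinear terms. These are cancelled by means of (S1) and (S2).

\begin{proposition}\label{prop_matrix}
Let $0<\gamma<1/2$, and let $A\in\R^{d\times d}$ have diagonal entries in $[\gamma,1-\gamma]$ and all other entries in $(0,\gamma^2/(2d)]$. Then $A$ is a convex combination of at most $d^2+1$ matrices, each of which is elementary or zero.
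\end{proposition}

\begin{proof}
Form a random set $J$ by including each $j$ independently with probability $A_{jj}$. If $J$ is empty, take the zero matrix. Otherwise choose $i$ uniformly from $J$. For $j\ne i$, the event that $i$ is chosen and $j\notin J$ has a probability $\pi_{ji}\ge\gamma^2/d$. Take the elementary matrix given by $J$, $i$ and $\theta_j=A_{ji}/\pi_{ji}$. The expectation of this random matrix is $A$, and Carath\'eodory's theorem completes the proof.
\end{proof}

\subsection{The market}

All these scenarios contribute non-negative coefficients to the products $z_jv_i$ with $i\ne j$. The bilinear part of $\varphi$ therefore cannot be cancelled completely. We instead give it a prescribed form, which becomes negligible on a box with very different side lengths.

Let $\alpha\in(0,1)^d$, choose $\gamma>0$ with $\alpha\in[2\gamma,1-2\gamma]^d$, and set
\[
\ell=\frac{\gamma^2}{12d},\qquad \bar\rho=(3,1,\dots,1)^T,\qquad \Gamma=\ell\bigl(\bar\rho\one^T-d\diag(\bar\rho)\bigr).
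\]
All matrices close to $\diag(\alpha)+\Gamma$ satisfy the assumptions of Proposition \ref{prop_matrix}. For small $\eta>0$ let
\[
r_i=\eta^{3i},\qquad q_j=\eta^{3(d+1-j)},\qquad \kappa=\eta^{3d+2}.
\]
We define $v=v(x)$ and $z=z(\zeta)$ by
\[
v_1=1,\qquad v_i=1+r_ix_i\quad(i\ge2),\qquad \bar\rho^{\,T}z=q_1\zeta_1,\qquad z_j=q_j\zeta_j\quad(j\ge2).
\]
In the following, $n$ is fixed and $\eta\to0$. All estimates are uniform for $x$ and $\zeta$ with components in $[-2,2]$. We have $(v,z)\to(\one,0)$ and, since $r_iq_i=\eta\kappa$,
\begin{equation}\label{eq_Gamma}
z^T\Gamma v=\ell\sum_{i=2}^d r_ix_i\,(q_1\zeta_1-d\,q_i\zeta_i)=o(\kappa).
\end{equation}

\begin{proposition}\label{prop_market}
For all small $\eta$ there are an arbitrage-free bid-ask market with $S_0=\alpha$ and at most $(2d+1)n+d^2+3d$ scenarios, a position $X$ and a vector $z^0$ such that
\[
\varphi\bigl(v(x),z^0+z(\zeta)\bigr)=\kappa\bigl(\Phi(x,\zeta)+o(1)\bigr).
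\]
\end{proposition}

\begin{proof}
Call a function $z^TBv+y^Tv$ \emph{removable} if $B\to0$ as $\eta\to0$. No condition is imposed on the vector $y$. We have $v_1=1$ and $x_i=(v_i-v_1)/r_i$. Moreover $\kappa/q_j\le\eta^2$ for all $j$, and $\kappa/(r_iq_j)\le\eta^2$ for $j>i$. Hence $\kappa$, $\kappa x_i$, $\kappa\zeta_j$ and, for $j>i$, $\kappa x_i\zeta_j$ are removable. Up to a removable function, we may therefore replace each absolute value $|t|$ in $\kappa\Phi$ by $2t^+$ or by $2(-t)^+$.

For each term of $\Phi$ we now introduce one scenario with probability $p\to0$, such that $p\psi_\omega$ equals $\kappa$ times this term, up to $o(\kappa)$ and a removable function.

\emph{Type (a).} Define $\rho$ and $\beta$ by the identity
\[
c_0+\eta\zeta_1+\sum_{j=1}^dc_j\zeta_j=\frac{c_1+\eta}{q_1}\,(\rho^Tz-\beta).
\]
Then $\rho_1=3$, $\rho_j=1+O(\eta^2)$ for $j\ge2$, and $\beta\to0$. Thus $\min_iv_i/\rho_i=1/3$. Scenario (S3) with $p=6\kappa(c_1+\eta)/q_1=O(\eta^2)$ gives
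\[
p\psi_\omega=2\kappa\Bigl(c_0+\sum_{j=1}^dc_j\zeta_j\Bigr)^++o(\kappa).
\]

\emph{Type (b).} Let $i=j-2$ and $c=1-r_ic_0/|c_1|$. We use (S4). If $c_1>0$, take $(k,l,k')=(i,1,j)$, $\beta=q_j\tau/2$ and $p=4\kappa c_1/(r_iq_j)$. Then
\[
v_k-cv_l=\frac{r_i}{c_1}(c_0+c_1x_i),\qquad \sigma=\frac{q_j}{2}\bigl(\zeta_j-\tau+o(1)\bigr).
\]
If $c_1<0$, take $(k,l,k')=(j,i,j-1)$, $\beta=q_j\tau$ and $p=2\kappa|c_1|/(r_iq_j)$. Then
\[
v_k-cv_l=\frac{r_i}{|c_1|}\bigl(c_0+c_1x_i+o(1)\bigr),\qquad \sigma=q_j\bigl(\zeta_j-\tau+o(1)\bigr).
\]
In both cases $v_k>cv_l$, because $c_0>2|c_1|$, and
\[
p\,(v_k-cv_l)\sigma^+=2\kappa(\zeta_j-\tau)^+(c_0+c_1x_i)+o(\kappa).
\]
The rest of $p\psi_\omega$ is removable since $p=O(\eta^5)$.

\emph{Type (c).}\ We use (S3). Let $\rho$ agree with $\bar\rho$, except that $\rho_i=3(1+r_i\tau)$ and, if $i<d$, $\rho_{i+1}=1+\eta c_1$. Let $\beta=-c_0q_i/\eta^2$, which tends to zero. Then
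\[
\min_k\frac{v_k}{\rho_k}=\frac13-\frac{r_i}{\rho_i}(\tau-x_i)^+,\qquad
\rho^Tz-\beta=\frac{q_i}{\eta^2}\bigl(c_0+c_1\zeta_{i+1}+O(\eta^2)\bigr)>0 .
\]
With $p=2\eta\rho_i$ we get
\[
p\psi_\omega=\frac p3\,v_1(\rho^Tz-\beta)-2\kappa(\tau-x_i)^+(c_0+c_1\zeta_{i+1})+o(\kappa),
\]
and the first summand is removable.

Next, add $d$ scenarios (S1), each with probability $\eta$, having the prices of Remark \ref{rem_na}. The scenarios chosen so far have a total probability $\bar p\to0$, and they contribute
\[
\kappa\bigl(\Phi+o(1)\bigr)+z^TBv+y^Tv,\qquad B\to0 .
\]
For small $\eta$, Proposition \ref{prop_matrix} applies to $A=(\diag(\alpha)+\Gamma-B)/(1-\bar p)$. We distribute the remaining probability $1-\bar p$ accordingly over at most $d^2+1$ scenarios (S1) and (S2). Then, for some vector $\tilde y$,
\[
\varphi(v,z)=\kappa\bigl(\Phi+o(1)\bigr)+z^T\Gamma v+\tilde y^Tv .
\]
The second summand is $o(\kappa)$ by \eqref{eq_Gamma}. Adding $z^0=\diag(\alpha)^{-1}\tilde y$ to $z$ and to every $X_\omega$ leaves all $\psi_\omega$ unchanged and cancels the third summand. The number of scenarios is at most $(2d-1)(n+1)+2n+d+d^2+1$, as claimed.
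\end{proof}

\begin{theorem}\label{th_lower}
Let $2\le m\le d$ and $\alpha,\lambda\in(0,1)^d$. Let $n\ge3$ be odd and $N\ge(2d+1)n+d^2+3d$. For any set of $m$ eligible assets, there are an arbitrage-free bid-ask market with rates $\lambda$ and $N$ scenarios, and a position $X$, such that $\AV(X)$ has
\begin{itemize}
\item[\rm(i)] at least $n^{2d-1}$ vertices and at least $n^{2d-1}/2$ facets if $m\ge3$,
\item[\rm(ii)] at least $n^{2d-2}$ vertices and at least $n^{2d-2}$ facets if $m=2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let first $d\ge3$. As $\alpha$ and $\lambda$ are arbitrary, we may renumber the assets so that \eqref{eq_I} holds. Take the market of Proposition \ref{prop_market}. Splitting a scenario into identical copies does not change $\varphi$, so we may assume that there are exactly $N$ scenarios.

The function $\kappa^{-1}\varphi(v(x),z^0+z(\zeta))$ is concave in $x$ and convex in $\zeta$, and it converges uniformly to $\Phi$. By Proposition \ref{prop_model}(i) and compactness, for small $\eta$ and all parameter values its saddle points lie in the open cube. They are therefore local saddle points of $\varphi$. Moreover, $\diag(\alpha)v(x)\in K_0^+$, since $\alpha=S_0$ is an interior point of $K_0^+$. Proposition \ref{prop_saddle} shows that $h(v(x))$ is finite for all parameter values and that
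\[
\kappa^{-1}h(v(x))\to H .
\]
In particular, the positively homogeneous function $h$ is finite on an open set.

Take two of the parameter vectors from Proposition \ref{prop_model}(ii). The value of the concave function $H$ at their midpoint exceeds the mean of its values at the two vectors. For small $\eta$, the same holds for $h(v(\cdot))$, simultaneously for all the finitely many pairs. So no two of the corresponding linear functions have a common minimizer over $\AV(X)$. Remark \ref{rem_count} gives the number of vertices for all $m$, and the number of facets for $m\le3$. For $m>3$, note that the market does not depend on $m$, and that the value for the eligible assets $1,d-1,d$ is a section of $\AV(X)$.

For $d=2$ we use $\Phi=\Psi_2(\zeta_1,\zeta_2)-nx_2\zeta_2$ with the parameter $x_2$. The proof of Proposition \ref{prop_model}(i) applies to it. The value $H=-f_2^*(nx_2)$ has at least $n^2$ linear pieces on $[-1,1]$, because $f_2$ has $n^2$ slopes in $(-n,n)$. We now take $\kappa=2\ell\eta^9/n$. Then the identity in \eqref{eq_Gamma} gives $z^T\Gamma v=\kappa(-nx_2\zeta_2+o(1))$, which supplies the bilinear term of $\Phi$. All terms of $\Psi_2$ are of type (a), and their treatment only requires $\kappa/q_1\to0$. So Proposition \ref{prop_market} holds for this $\Phi$, and we conclude as before.
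\end{proof}

Theorems \ref{th_upper}, \ref{th_two} and \ref{th_lower} give the first row of the table in the introduction.

\section{The relaxed worst case risk measure}

The second risk measure has no variable like $z$ that is shared by all scenarios and then eliminated, and its values are much smaller. Fix $\epsilon\in\R^d_+$ and a finitely generated convex cone $G$ with $\R^d_+\subseteq G\ne\R^d$, and let $A=(-\epsilon+\R^d_+)\cap G$. The definition in \cite[Example 5.2]{HLR} can be written as
\[
RWC(X)=(W+K_0)\cap M,\qquad W=\bigcap_{\omega\in\Omega}(A+K_\omega-X_\omega).
\]
We need the following theorem of Amenta and Ziegler \cite{AZ}. For every $d\ge2$ there is $c_d>0$ such that, for all large $n$, some $d$-polytope with at most $n$ facets has a two-dimensional linear projection with at least $c_dn^{\lfloor d/2\rfloor}$ vertices. The initial cone $K_0$ will be made to perform this projection.

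\begin{theorem}\label{th_rwc}
Fix $2\le m\le d$, $\lambda\in(0,1)^d$, $\epsilon$ and $G$. In every bid-ask market with $N$ scenarios, $RWC(X)$ has $O(N^{\lfloor d/2\rfloor})$ faces. There are arbitrage-free bid-ask markets and positions for which it has $\Omega(N^{\lfloor d/2\rfloor})$ vertices and $\Omega(N^{\lfloor d/2\rfloor})$ facets.
\end{theorem}

\begin{proof}
Each $A+K_\omega$ has $O(1)$ generators, hence $O(1)$ facets. So $W$ is an intersection of $O(N)$ half spaces, and the upper bound follows from Section 2.

For the lower bound we may assume $1,2\in I$. Choose any $S_0$, with bid and ask prices $b^0$ and $a^0$. The vectors $k^i=e^i/b_i^0-e^1/a^0_1$, $i=3,\dots,d$, belong to $K_0$. By \eqref{eq_dualcone},
\[
F=\{w\in K_0^+\mid w^Tk^i=0\text{ for }i=3,\dots,d\}
\]
is a two-dimensional cone, and its non-zero elements have positive components.

Take a polytope $P$ as above with at most $N-d$ facets. Choose coordinates so that the projection is $y\mapsto(y_1,y_2)$, the line $y_1=0$ meets the interior of the polygon, and at least half of the polygon's vertices satisfy $y_1>0$. The map $y\mapsto(1,y_2,\dots,y_d)/y_1$ sends $P\cap\{y_1>0\}$ onto a polyhedron $U$ with at most $N-d$ facets. The projection of $U$ to the first two coordinates still has $p=\Omega(N^{\lfloor d/2\rfloor})$ vertices.

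The recession cone of $U$ is the cone over the $(d-1)$-polytope $P\cap\{y_1=0\}$. Its dual cone $D$ is therefore pointed and has $e^1$ as an interior point. It contains the inner facet normals of $U$. Its intersection $D'$ with the span of $e^1$ and $e^2$ contains vectors $w^1,\dots,w^p$ no two of which have a common minimizer over $U$.

There is an invertible linear map that takes $D\setminus\{0\}$ into the interior of $\R^d_+$ and $D'$ into $F$. To obtain it, map a compact base of $D$ affinely into a small neighborhood of a relative interior point of $F$ within the hyperplane $w_1=1$, sending the segment that generates $D'$ into $F$. We apply this map to the weights and its inverse transpose to $U$. Then we translate $U$ so that all its vertices have negative components.

For each facet inequality $\rho^Ty\ge\beta$ of $U$, introduce a scenario with $a_1=\rho_1$ and $b_i=\rho_i$ for $i\ge2$. Then $\rho\in K_\omega^+$, and $K_\omega$ contains every $s$ with $\rho^Ts\ge0$, $s_1\le0$ and $s_2,\dots,s_d\ge0$. Let $\bar y$ minimize $\rho^Ty$ over $A$. Choose $X_\omega$ with $\rho^TX_\omega=\rho^T\bar y-\beta$ and with large components $X_{\omega,2},\dots,X_{\omega,d}$. Then $A+K_\omega-X_\omega$ lies in the half space $\rho^Ty\ge\beta$. It contains every vertex $y$ of $U$, because $y+X_\omega-\bar y\in K_\omega$. Finally, add the $d$ scenarios of Remark \ref{rem_na}, with $X_\omega\ge-y$ for all vertices $y$ of $U$, and repeat scenarios to have exactly $N$. We obtain a set $W\subseteq U$ that contains all vertices of $U$.

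If the vertex $y$ minimizes $w^j$ over $U$, then $y+\sum_{i\ge3}|y_i|b_i^0k^i$ belongs to $RWC(X)$ and has the same value. Since $w^j\in K_0^+$, the minima of $w^j$ over $RWC(X)$ and over $U$ coincide. If a point $y+k$ of $RWC(X)$, with $y\in W$ and $k\in K_0$, minimized two of the $w^j$, then $y$ would minimize both over $U$, which is impossible. Furthermore, all vectors in $D\cap K_0^+$ define functions that are bounded below on $RWC(X)$. This cone has interior points, as the interior of $D$ meets $F$. Remark \ref{rem_count} yields $p$ vertices. Applied to the section with the span of $e^1$ and $e^2$, it also yields $p$ facets.
\end{proof}

\section{Consequences for Benson type algorithms}

For fixed $d$ and a bid-ask market, \cite[Example 5.3]{HLR} represents $\AV(X)$ as the upper image of a linear vector optimization problem with $m$ objectives and $O(N)$ variables, constraints and non-zero entries. A solution in the sense of \cite[Definition 3.2]{HLR} contains a preimage of every vertex of the upper image. Algorithms 1 and 2 below are the primal and the dual algorithm of \cite{HLR}, run with tolerance zero and with the `break' command.

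\begin{corollary}\label{cor_alg}
Fix $3\le m\le d$ and $\alpha,\lambda\in(0,1)^d$, and consider bid-ask markets with $N$ scenarios and positions for which $\AV(X)$ has a vertex.
\begin{itemize}
\item[\rm(i)] Every algorithm that computes a solution, and gains a bounded number of its points per linear program, solves $\Omega(N^{2d-1})$ linear programs in the worst case.
\item[\rm(ii)] Algorithms 1 and 2 perform $O(N^{2d-1})$ iterations in the second phase. For Algorithm 2 this order is attained.
\end{itemize}
\end{corollary}

\begin{proof}
Statement (i) follows from Theorem \ref{th_lower}. The finiteness proofs of \cite[Theorems 4.5 and 4.9]{HLR} assign to each iteration except the last a new proper face of the upper image or, respectively, a new maximal proper face of the lower image, maximality being understood with respect to the dual ordering cone. These two kinds of faces are in one-to-one correspondence \cite[Theorem 3.8]{HLR}. So Theorem \ref{th_upper} bounds the number of iterations. Algorithm 2 starts with one point and adds at most one per iteration, which gives the last claim.
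\end{proof}

\begin{example}
In \cite[Example 6.3]{HLR} we have $d=12$, $m=2$ and $N=2048$. Theorem \ref{th_lower} applies with $n=73$. So there is a problem of the same size, with the same significance levels and transaction cost rates, whose upper image is a polygon with at least $73^{22}>10^{40}$ vertices. For the dimensions $d=11$, $m=3$, $N=1024$ of \cite[Example 6.4]{HLR}, we can take $n=37$ and get more than $10^{32}$ vertices. If $d$ grows, then $n=3$ gives $9^{d-1}$ vertices with $d^2+9d+3$ scenarios and two objectives.
\end{example}

\begin{remark}
The lower bounds concern exact solutions. They say nothing against the $\varepsilon$-solutions reported in \cite{HLR}; rather, they show that a positive tolerance cannot be dispensed with in general. Two questions are left open. For $m=2$ and $d\ge3$, our bounds for the average value at risk differ by a factor $N$. Also, the markets of Theorem \ref{th_lower} have very unequal probabilities, and we do not know the worst case for equally likely scenarios.
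\end{remark}

\end{document}
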